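# Sharp Bounds for Making Equilibria Robust in Multi-criteria Transportation Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study transportation networks with $\ell\ge2$ criteria, continuous path costs measured in a Hölder norm of exponent $\alpha$, and at most $m\ge 2$ paths per origin-destination pair. We prove that a correction of the path costs of size $\epsilon$ can raise the radius of robustness of any given weak vector equilibrium by $\epsilon/(2^{1/\alpha}(m-1))$, and that this constant is optimal for every $\ell$. If the equilibrium may be chosen, the radius that can be guaranteed is of order $\epsilon m^{-1/(\ell-1)}$. If costs are additive and only arc costs may be corrected, the gain that can be guaranteed for a given equilibrium and fixed $\ell$ is $\epsilon\nu^{-(1/2+o(1))\nu}$, where $\nu$ is the cyclomatic number of the network.

**Keywords** Multi-criteria transportation network · Vector equilibrium · Strict equilibrium · Radius of robustness

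**Mathematics Subject Classification (2010)** 90B10 · 90C29 · 90C31

## 1 Preliminaries

Let $G=[N,A,W]$ be a network with node set $N$, arc set $A$ (parallel arcs are allowed) and a set $W$ of origin-destination (OD) pairs. Each $w\in W$ has a demand $d_w>0$ and a nonempty set $P_w$ of available simple paths. Put $P=\bigcup_w P_w$. The feasible flows form the set
$$K=\Big\{y\in\mathbb R^P_+:\ \sum_{p\in P_w}y_p=d_w\ \text{ for all } w\in W\Big\}.$$
A cost function is a family $c=(c_p)_{p\in P}$ of continuous maps $c_p:K\to\mathbb R^\ell$, and $(G,c)$ is the network with these costs.

An ordered couple $(p,q)$ of distinct paths of the same OD pair is *active* at $y$ if $y_p>0$. A flow $y\in K$ is an *equilibrium* of $(G,c)$ if no active couple satisfies $c_q(y)\le c_p(y)$ componentwise with $c_q(y)\ne c_p(y)$. It is a *weak equilibrium* if no active couple satisfies $c_q(y)<c_p(y)$ in all components. We refer to Chen and Yen [4] and Luc and Phuong [9] for this vector form of Wardrop's principle.

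Minh and Phuong [10] call an equilibrium *strict* if it survives all sufficiently small changes of the costs. The supremum of the sizes up to which it survives every change is its *radius of robustness*. Their main result [10, Theorem 2] gives a formula for this radius and states that an arbitrarily small change of the costs makes any equilibrium strict. The change they construct must be small compared with the gaps between the cost vectors. Their argument therefore does not bound the resulting radius from below in terms of the permitted change and the size of the network.

Related questions have been studied in discrete optimization. Stability radii and qualitative regularization of multi-criteria problems are treated by Emelichev and his coauthors [5, 6]. Friedlander [7] estimates the stability radius of a single linear objective after a random perturbation. Bernstein, Bodwin and Wein [2] show that preserving scalar shortest paths may require exponentially large ratios between arc weights.

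Our question is how much robustness a correction of size $\epsilon$ is certain to provide. Before answering it, we must amend two points of [10, Theorem 2].

*Example 1* Take two parallel arcs, both used, with constant costs $(1,3)$ and $(3,1)$ and the Euclidean norm. The formula of [10], which contains a factor $\sqrt\ell/2$, gives the radius $\sqrt2$. However, the costs $(2,3)$ and $(2,1)$ are at distance $1$ and destroy the equilibrium. If instead the costs are $(1,1)$ and $(2,2)$, the same flow is not an equilibrium for any nearby costs. Thus the costs making a fixed flow strict are not dense in the whole space.

Throughout, $\ell\ge2$, and $\|\cdot\|$ is the Hölder norm on $\mathbb R^\ell$ with exponent $\alpha\in[1,\infty]$, where $1/\infty=0$. The setting of [10] is $\alpha=2$. We put $\|c\|=\max_{p,y}\|c_p(y)\|$. Corrections may have either sign. The following notation is used.

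- $m=\max_w|P_w|$, and we assume $m\ge2$.
- $U_w(y)=\{p\in P_w:y_p>0\}$ and $k(y)=\max_w|U_w(y)|$.
- $e^s$ is the $s$th unit vector, and $e$ is the vector of ones.
- $z^+$ is the positive part of $z$, and $\varphi(z)=\|z^+\|$. The function $\varphi$ is sublinear and nondecreasing, and $\varphi(z)\le\|z\|$.

Section 2 makes the two amendments, which are routine. Section 3 contains our main result, Theorem 1, which gives the optimal rate at which the radius of a given weak equilibrium can be increased. It also contains Theorem 2, in which the equilibrium may be chosen. Section 4 treats arc corrections of additive costs, and Section 5 gives an algorithm. To our knowledge, the sharp rates in Theorems 1–3 are new.

## 2 Strict Equilibrium

**Definition 1** A flow $y\in K$ is a *strict equilibrium* of $(G,c)$ if, for some $\epsilon>0$, it is an equilibrium of $(G,c')$ whenever $\|c'-c\|\le\epsilon$.

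For any $y\in K$ put
$$r(y,c)=\frac12\min\big\{\varphi(c_q(y)-c_p(y)):(p,q)\text{ active at }y\big\}.$$
The properties of $\varphi$ give
$$|r(y,c)-r(y,c')|\le\|c-c'\|.\tag{1}$$
The next statement is the corrected formula of [10]. Formulas of this type are familiar from the theory of stability radii [5].

**Proposition 1** *A flow $y$ is a strict equilibrium of $(G,c)$ if and only if $r(y,c)>0$. In that case its radius of robustness is $r(y,c)$.*

*Proof* If $\|c'-c\|<r(y,c)$, then $r(y,c')>0$ by (1), so $y$ is an equilibrium of $(G,c')$.

Conversely, let $(p,q)$ attain the minimum, and put $z=c_q(y)-c_p(y)$. For $\delta>0$, add $z^+/2+\delta e$ to $c_p$ and subtract $z^+/2$ from $c_q$. The difference becomes $z-z^+-\delta e<0$, so $y$ is not an equilibrium. This change has norm at most $r(y,c)+\delta\|e\|$. □

Mixing each criterion with the sum of all criteria is a standard regularization device (see [5]). We combine it with a rule for breaking ties.

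**Lemma 1** *Let $y$ be a weak equilibrium of $(G,c)$, and let the numbers $\omega_p$, $p\in P_w$, be distinct for each $w$. Then, for all small $\delta>0$, $y$ is a strict equilibrium for the costs*
$$c^\delta_p=c_p-\delta\langle e,c_p(y)\rangle e+\delta^2\omega_p(e^1-e^2).$$

*Proof* Let $(p,q)$ be active and $z=c_q(y)-c_p(y)$. We need a positive component in
$$z-\delta\langle e,z\rangle e+\delta^2(\omega_q-\omega_p)(e^1-e^2).$$
If $z$ has a positive component, it stays positive for small $\delta$. If $z=0$, one of the first two components is positive. Otherwise $z\le0$ and $\langle e,z\rangle<0$. Since $y$ is a weak equilibrium, some $z_s$ is zero, and the $s$th component equals $\delta|\langle e,z\rangle|+O(\delta^2)>0$. □

The costs for which $y$ is a weak equilibrium form a closed set. By (1) and Lemma 1, those for which $y$ is strict form an open set whose closure is exactly this set. This is the correct form of the density assertion in [10].

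## 3 Path Corrections

Our correction pushes every two cost vectors apart. We must show that the pushes coming from different couples never work against each other.

For $\tau>0$ define the continuous map
$$g(z)=\frac{z^+}{\max\{\varphi(z),\tau\}}.$$
For $z$ with $z^+\neq0$ define $\xi(z)\in\mathbb R^\ell$ as follows. If $\alpha<\infty$, put $\xi_s(z)=(z_s/\varphi(z))^{\alpha-1}$ when $z_s>0$, and $\xi_s(z)=0$ otherwise. If $\alpha=\infty$, put $\xi(z)=e^s$, where $s$ is the first index at which $z_s$ is largest. The vector $\xi(z)$ is nonnegative, has dual norm one, and is supported on $\{s:z_s>0\}$. Moreover,
$$\langle\xi(z),z\rangle=\varphi(z),\qquad \langle\xi(z),v\rangle\le\varphi(v)\quad\text{for all }v\in\mathbb R^\ell.\tag{2}$$

The following inequality is a form of the $T$-monotonicity of Brezis and Stampacchia [3].

**Lemma 2** *If $(a-b)^+\ne0$, then $\langle\xi(a-b),g(a)-g(b)\rangle\ge0$.*

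*Proof* Write $\xi=\xi(a-b)$. Suppose first that $b_s\ge0$ on the support of $\xi$. Then $a_s>b_s\ge0$ there. Put
$$\beta=\langle\xi,b^+\rangle,\qquad \Delta=\varphi(a-b),\qquad B=\max\{\varphi(b),\tau\}.$$
By (2), $0\le\beta\le B$ and $\langle\xi,a^+\rangle=\beta+\Delta$. Sublinearity gives $\max\{\varphi(a),\tau\}\le B+\Delta$. Hence
$$\langle\xi,g(a)\rangle\ge\frac{\beta+\Delta}{B+\Delta}\ge\frac\beta B=\langle\xi,g(b)\rangle .$$

For the general case put $D=g(a)-g(b)$, and note that $D_s\ge0$ whenever $b_s<0$. This settles the case $\alpha=\infty$, in which the support of $\xi$ is a single index.

Let $\alpha<\infty$. Define $\psi_s(z)=z_s^{\alpha-1}$ if $z_s>0$, and $\psi_s(z)=0$ otherwise. Then $\psi(z)$ is zero if $z^+=0$, and is a positive multiple of $\xi(z)$ otherwise. Since $D=g(a^+)-g(b^+)$, the case already proved gives
$$\langle\psi(a^+-b^+),D\rangle\ge0.$$
We have $(a_s^+-b_s^+)^+\le(a_s-b_s)^+$, with equality when $b_s\ge0$. Thus $\psi(a-b)-\psi(a^+-b^+)$ is nonnegative and is supported on $\{s:b_s<0\}$. Its scalar product with $D$ is therefore nonnegative. Adding the two inequalities gives $\langle\psi(a-b),D\rangle\ge0$. □

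Given finitely many vectors $x_p\in\mathbb R^\ell$, $p\in Q$, and a nonempty set $V\subseteq Q$, define
$$u_p=\begin{cases}\displaystyle\sum_{h\in V}\big(g(x_p-x_h)-g(x_h-x_p)\big)&\text{if }p\in V,\\[3mm] \displaystyle\sum_{h\in V}g(x_p-x_h)+\max_{h\in V}g(x_p-x_h)&\text{if }p\in Q\setminus V,\end{cases}\tag{3}$$
where the maximum is componentwise. The first line is a variant, adapted to the Pareto order, of the spatial ranks used in statistics [11].

**Lemma 3** *We have $\|u_p\|\le2^{1/\alpha}(|V|-1)$ for $p\in V$, and $\|u_p\|\le|V|+|V|^{1/\alpha}$ for $p\notin V$. Moreover, if $p\in V$, $q\in Q\setminus\{p\}$, $z=x_q-x_p$ and $t\ge0$, then*
$$\varphi\big(z+t(u_q-u_p)\big)\ge\varphi(z)+2t\min\{1,\varphi(z)/\tau\}.\tag{4}$$

*Proof* The vectors $g(v)$ and $g(-v)$ have disjoint supports and norms at most one, and $g(0)=0$. This gives the first bound. The componentwise maximum of $|V|$ nonnegative vectors of norm at most one has norm at most $|V|^{1/\alpha}$. This gives the second.

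Inequality (4) is trivial if $\varphi(z)=0$, so let $\varphi(z)>0$ and $\xi=\xi(z)$. If $q\in V$, then
$$u_q-u_p=\sum_{h\in V}\big[g(x_q-x_h)-g(x_p-x_h)\big]+\sum_{h\in V}\big[g(x_h-x_p)-g(x_h-x_q)\big].$$
Every bracket has the form $g(a)-g(b)$ with $a-b=z$. By Lemma 2, its scalar product with $\xi$ is nonnegative. The bracket with $h=p$ in the first sum and the bracket with $h=q$ in the second both equal $g(z)$.

If $q\notin V$, then $g\ge0$ gives
$$u_q-u_p\ge\sum_{h\in V}\big[g(x_q-x_h)-g(x_p-x_h)\big]+g(z).$$
Lemma 2 applies again, and the bracket with $h=p$ equals $g(z)$.

In both cases
$$\langle\xi,u_q-u_p\rangle\ge2\langle\xi,g(z)\rangle=2\min\{1,\varphi(z)/\tau\},$$
and (4) follows from (2). □

For $y\in K$ and $k=k(y)$, put
$$\gamma=2^{1/\alpha}(m-1),\qquad \gamma(y)=\min\Big\{\gamma,\ \max\{2^{1/\alpha}(k-1),\,k+k^{1/\alpha}\}\Big\}.$$
Thus $\gamma(y)\le\min\{\gamma,2k(y)\}$. Neither constant depends on the costs, the number of criteria or the number of OD pairs.

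**Theorem 1** *Let $\bar c$ be a cost function and let $\epsilon>0$.*

(i) *If $\bar y$ is a weak equilibrium of $(G,\bar c)$, there is a flow-independent correction $v=(v_p)_{p\in P}$ with $\|v\|\le\epsilon$ and*
$$r(\bar y,\bar c+v)\ge r(\bar y,\bar c)+\frac{\epsilon}{\gamma(\bar y)}\ge r(\bar y,\bar c)+\frac{\epsilon}{2^{1/\alpha}(m-1)}.$$

(ii) *For every $\tau>0$ there is a single cost function $\hat c$ with $\|\hat c-\bar c\|\le\epsilon$ such that*
$$r(y,\hat c)\ge r(y,\bar c)+\frac\epsilon\gamma\min\Big\{1,\frac{2r(y,\bar c)}{\tau}\Big\}\quad\text{for all }y\in K.$$

(iii) *The constant $\gamma$ is optimal for every $\ell\ge2$, $m\ge2$ and $\alpha$. Namely, on $m$ parallel arcs there are constant costs $\bar c$ and a strict equilibrium $\bar y$ such that*
$$\sup_{\|c-\bar c\|\le\epsilon}r(\bar y,c)=r(\bar y,\bar c)+\frac\epsilon\gamma+o(\epsilon)\quad\text{as }\epsilon\to0 .$$

*Proof* (i) Suppose first that $\bar y$ is strict, and put $\tau=2r(\bar y,\bar c)$. For each $w$, apply (3) with $Q=P_w$ and $x_p=\bar c_p(\bar y)$. Take $V=P_w$ if $\gamma(\bar y)=\gamma$, and $V=U_w(\bar y)$ otherwise. By Lemma 3, $\|u_p\|\le\gamma(\bar y)$ for all $p$.

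Set $t=\epsilon/\gamma(\bar y)$ and $v=tu$. Every active couple $(p,q)$ has $p\in V$ and $\varphi(x_q-x_p)\ge\tau$. By (4), its value of $\varphi$ increases by at least $2t$, which proves the claim.

If $\bar y$ is not strict, apply this to the costs $\bar c^\delta$ of Lemma 1. The resulting corrections $v^\delta$ lie in a compact ball of $(\mathbb R^\ell)^P$. Let $v$ be a cluster point as $\delta\to0$. Since $\|\bar c^\delta-\bar c\|\to0$, the inequality passes to the limit by (1).

(ii) Define $u_p(y)$ by (3) with $V=Q=P_w$ and $x_p=\bar c_p(y)$. This is continuous in $y$ and has norm at most $\gamma$. Put $\hat c=\bar c+(\epsilon/\gamma)u$ and apply (4) to each couple active at $y$.

(iii) Choose $b\in\mathbb R^{\ell-1}$ with distinct positive components and Hölder norm one, and put $z=(1,-b)$. Give the $i$th arc the cost $\bar c_i=iz$, $i=1,\dots,m$, and let $\bar y$ use all arcs. (A common vector may be added to make the costs positive.) Since $\varphi(z)=\varphi(-z)=1$, we have $r(\bar y,\bar c)=1/2$.

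The vector $z$ has no zero components, and its largest and smallest components are unique. Hence $\varphi$ is differentiable at $\pm z$, with gradients $\xi(\pm z)$. These gradients have disjoint supports, so $\zeta=\xi(z)-\xi(-z)$ has dual norm $2^{1-1/\alpha}$.

Let $\|c-\bar c\|\le\epsilon$, and put $v_i=c_i(\bar y)-\bar c_i$. Uniformly in $c$, for $i<m$,
$$4r(\bar y,c)\le\varphi(z+v_{i+1}-v_i)+\varphi(-z-v_{i+1}+v_i)=2+\langle\zeta,v_{i+1}-v_i\rangle+o(\epsilon).$$
Summing over $i$ gives
$$4(m-1)\big(r(\bar y,c)-\tfrac12\big)\le\langle\zeta,v_m-v_1\rangle+o(\epsilon)\le2^{2-1/\alpha}\epsilon+o(\epsilon).$$
This is the required upper bound. The lower bound follows from (i). □

Part (i) contains the approximation statement of [10, Theorem 2] for $\ell\ge2$, because the new radius is positive. Part (ii) improves all strict equilibria at once.

In the Euclidean norm, $\gamma(\bar y)=\sqrt2\,(k-1)$ as soon as $k=k(\bar y)\ge12$, however many unused paths there are. By (iii) with $m=k$, this dependence on $k$ is optimal.

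The order $1/m$ cannot be improved for large corrections or for a zero initial radius either. On $m$ used parallel arcs take $\bar c_i=i(M,\dots,M,-\eta)$, where $M>2\epsilon$ and $0\le\eta\le M$. Then $r(\bar y,\bar c)=\eta/2$. If $\|c-\bar c\|\le\epsilon$, only the last component of $c_i(\bar y)-c_{i+1}(\bar y)$ can be positive. Summing these components gives $r(\bar y,c)\le\eta/2+\epsilon/(m-1)$.

Thus additional criteria do not improve the worst-case rate for a prescribed flow. They do improve it when the flow may be chosen.

**Theorem 2** (i) *Every network $(G,\bar c)$ has an equilibrium $\bar y$ such that, for each $\epsilon>0$, some flow-independent correction $v$ with $\|v\|\le\epsilon$ satisfies*
$$r(\bar y,\bar c+v)\ge\frac{\epsilon}{22}\,m^{-1/(\ell-1)}.$$

(ii) *Take $m$ parallel arcs with demand $1$ and costs $\bar c_i(y)=y_ie$. If $0<\epsilon<1/(2m)$, then*
$$r(y,c)\le2\epsilon\,m^{-1/(\ell-1)}\quad\text{for all }y\in K\text{ and all }c\text{ with }\|c-\bar c\|\le\epsilon.$$

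*Proof* Both parts use standard volume arguments for packings. Put $n=\ell-1$.

(i) Continuous scalar costs admit a Wardrop equilibrium [13]. Applied to the costs $\langle e,\bar c_p\rangle$, this gives $\bar y\in K$ such that, with $x_p=\bar c_p(\bar y)$, every used path minimizes $\langle e,x_p\rangle$ within its OD pair. In particular, $\bar y$ is an equilibrium of $(G,\bar c)$.

Put $\lambda=\epsilon\ell^{-1/\alpha}$ and $\beta=m^{-1/n}/22$. Then $\|v\|_\infty\le\lambda$ implies $\|v\|\le\epsilon$, and Hölder's inequality gives
$$\varphi(z)\ge\frac{\epsilon}{\ell\lambda}\|z^+\|_1.\tag{5}$$
For $f$ in the cube $C=[-\lambda/2,\lambda/2]^n$, let
$$Lf=(f_1,\ f_2-f_1,\ \dots,\ f_n-f_{n-1},\ -f_n).$$
Then $\langle e,Lf\rangle=0$ and $\|Lf\|_\infty\le\lambda$.

Within each OD pair, we choose $v_p\in L(C)$ for the used paths one after another, so that any two of them satisfy
$$\|(x_q+v_q)-(x_p+v_p)\|_1\ge4\ell\beta\lambda.\tag{6}$$
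To see that this is possible, note that the map from $f$ to the first $n$ components of $Lf$ has determinant one. Each earlier path therefore excludes a set of $f$ whose volume is at most that of an $n$-dimensional $\|\cdot\|_1$-ball of radius $4\ell\beta\lambda$. This volume is
$$\frac{(8\ell\beta\lambda)^n}{n!}\le\big(8\exp(1)\beta\lambda\big)^n<\frac{\lambda^n}{m}.$$
Here we used $(n+1)^n/n!=\prod_{j=1}^n(1+1/j)^j\le\exp(n)$. There are fewer than $m$ earlier paths, so they cannot exclude all of $C$.

For each unused path put $v_q=\lambda e$. Let $(p,q)$ be active, and let $z=(x_q+v_q)-(x_p+v_p)$. If $q$ is used, then $\langle e,z\rangle=0$, so (6) gives $\|z^+\|_1=\|z\|_1/2\ge2\ell\beta\lambda$. If $q$ is unused, then $\|z^+\|_1\ge\langle e,z\rangle\ge\ell\lambda$. In both cases (5) gives $\varphi(z)\ge2\beta\epsilon$.

(ii) We may assume $\rho=r(y,c)>0$. Put $v_i=c_i(y)-y_ie$. Some arc $i$ has $y_i\ge1/m>2\epsilon$. If an arc $j$ were unused, we would have $c_j(y)<c_i(y)$, contradicting $\rho>0$. Thus all arcs are used.

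Let $i\neq j$ and $z=c_j(y)-c_i(y)$. Then $\|z+te\|\ge\varphi(z)\ge2\rho$ for $t\ge0$, and $\|z+te\|\ge\varphi(-z)\ge2\rho$ for $t\le0$. Consider the $n$-dimensional normed space $\mathbb R^\ell/\mathbb Re$. The classes of $v_1,\dots,v_m$ lie in its ball of radius $\epsilon$ and have mutual distances at least $2\rho$. Hence $\rho\le\epsilon$, and comparing volumes gives $m\rho^n\le(\epsilon+\rho)^n\le(2\epsilon)^n$. □

The two bounds differ by a factor that is independent of $m$, $\ell$ and $\alpha$. By (1), part (i) also gives a quantitative form of the assertion in [10] that the costs without a strict equilibrium are nowhere dense.

## 4 Arc Corrections

We call $c$ *additive* if $c_p(y)=\sum_{a\in p}h_a(y)$ for some arc costs $h_a$. A *toll system* is a family $v=(v_a)_{a\in A}$ of vectors in $\mathbb R^\ell$, with norm $\|v\|=\max_a\|v_a\|$. It produces the costs
$$c[v]_p=c_p+\sum_{a\in p}v_a.$$
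The radius keeps its previous meaning, so robustness is still tested against all changes of path costs.

Let $\nu$ be the cyclomatic number of $G$, that is, the number of arcs outside a spanning forest of the underlying undirected multigraph. Let $\chi(\nu)$ be the largest absolute value of an entry of $B^{-1}$ over all invertible $\nu\times\nu$ matrices $B$ with entries $0$ and $1$. Extending a construction of Håstad [8], Alon and Vu [1] proved that
$$\chi(\nu)=\nu^{(1/2+o(1))\nu}.\tag{7}$$

The next lemma is the classical determinant bound for the weights of threshold functions [12].

**Lemma 4** *For every $b\in\mathbb R^\nu$ there is $f\in\mathbb R^\nu$ with $\|f\|_\infty\le\nu^{\nu/2}$ such that $\langle f,\pi\rangle\ge1$ whenever $\pi\in\{0,\pm1\}^\nu$ and $\langle b,\pi\rangle>0$.*

*Proof* For $b=0$ take $f=0$. Otherwise the required inequalities define a polyhedron that contains a large multiple of $b$. A minimal face of it is the solution set of $j\le\nu$ linearly independent equations $\langle f,\pi\rangle=1$. Select a nonsingular $j\times j$ submatrix of this system and set the other variables to zero. Cramer's rule and Hadamard's inequality bound the remaining variables by $j^{j/2}$. □

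**Theorem 3** *Let $\epsilon>0$.*

(i) *If $\bar c$ is additive and $\bar y$ is a weak equilibrium of $(G,\bar c)$, there is a toll system $v$ with $\|v\|\le\epsilon$ and*
$$r(\bar y,\bar c[v])\ge r(\bar y,\bar c)+\frac{\epsilon}{2\ell^{1/\alpha}\nu^{\nu/2}}.$$

(ii) *For every $\nu\ge1$ and $\ell\ge2$ there is a network of cyclomatic number $\nu$, with one OD pair, constant additive costs $\bar c$ and a strict equilibrium $\bar y$ using two paths, such that*
$$r(\bar y,\bar c[v])\le\frac{3\epsilon}{2\chi(\nu)}\quad\text{for every toll system with }\|v\|\le\epsilon.$$

*Consequently, for fixed $\ell$, the largest gain in radius that arc tolls can guarantee for a given weak equilibrium is $\epsilon\nu^{-(1/2+o(1))\nu}$ as $\nu\to\infty$.*

*Proof* (i) Number the arcs $a_1,a_2,\dots$ and take $\omega_p=\sum_{a_j\in p}2^j$ in Lemma 1. The costs $\bar c^\delta$ are then additive. By the limiting argument in Theorem 1(i), we may assume that $\bar y$ is strict.

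Fix a spanning forest. For $p,q\in P_w$, the incidence vector of $q$ minus that of $p$ is a circulation. Let $\pi_{pq}\in\{0,\pm1\}^\nu$ be its restriction to the arcs outside the forest. A circulation is a linear function of this restriction. Hence there are $b^1,\dots,b^\ell\in\mathbb R^\nu$ such that the $s$th component of $\bar c_q(\bar y)-\bar c_p(\bar y)$ is $\langle b^s,\pi_{pq}\rangle$.

Choose $f^s$ for $b^s$ by Lemma 4, and put $t=\epsilon/(\ell^{1/\alpha}\nu^{\nu/2})$. Set $v_a=t(f^1_a,\dots,f^\ell_a)$ outside the forest and $v_a=0$ on it. Then $\|v\|\le\epsilon$.

For an active couple, let $z$ and $\hat z$ be the cost differences before and after tolling. We have $\hat z_s\ge z_s+t$ whenever $z_s>0$. Also $\langle\xi(z),e\rangle\ge\langle\xi(z),z^+\rangle/\varphi(z)=1$. By (2),
$$\varphi(\hat z)\ge\langle\xi(z),\hat z\rangle\ge\varphi(z)+t.$$
The radius therefore increases by at least $t/2$.

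(ii) Choose an invertible $0$–$1$ matrix $B$ such that row $j_0$ of $B^{-1}$ has an entry of absolute value $\chi(\nu)$. Choose $\sigma\in\{\pm1\}^\nu$ with $\sigma_i(B^{-1})_{j_0i}\ge0$ for all $i$. Perturbing $B^{-1}\sigma$ slightly, we obtain $b\in\mathbb R^\nu$ with
$$\sigma_i(Bb)_i>0\ \text{ for all }i,\qquad\langle b,x\rangle\ne0\ \text{ for all }x\in\{0,1\}^\nu\setminus\{\mathbf 0\}.$$

Connect $\nu$ pairs of parallel arcs $a_j^0,a_j^1$ in series. The paths $p_x$ are indexed by $x\in\{0,1\}^\nu$. Let $\bar y$ use exactly $p_{\mathbf 0}$ and $p_{\mathbf 1}$. Choose constant arc costs with
$$h_{a_j^1}-h_{a_j^0}=b_j(M,\dots,M,-\eta),$$
where $0<\eta\le\epsilon/\|b\|_\infty$ and $M|\langle b,x\rangle|>2\nu\epsilon$ for all $x\neq\mathbf 0$. The cost difference of every active couple is a nonzero multiple of $(M,\dots,M,-\eta)$. Thus $\bar y$ is strict.

Let $\|v\|\le\epsilon$, $c=\bar c[v]$ and $\rho=r(\bar y,c)$. We may assume $\rho>0$. For $x\ne\mathbf 0$ put
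$$z(x)=c_{p_x}-c_{p_{\mathbf 0}}=c_{p_{\mathbf 1}}-c_{p_{\mathbf 1-x}}.$$
The couples $(p_{\mathbf 0},p_x)$ and $(p_{\mathbf 1},p_{\mathbf 1-x})$ are active, so $\varphi(z(x))\ge2\rho$ and $\varphi(-z(x))\ge2\rho$.

By the choice of $M$, the first $\ell-1$ components of $z(x)$ have the sign of $\langle b,x\rangle$. The last component is $-\langle f,x\rangle$, where
$$f_j=\eta b_j-\langle e^\ell,v_{a_j^1}-v_{a_j^0}\rangle,\qquad |f_j|\le3\epsilon.$$
It follows that $\langle f,x\rangle\ge2\rho$ if $\langle b,x\rangle>0$, and $\langle f,x\rangle\le-2\rho$ if $\langle b,x\rangle<0$. Taking for $x$ the rows of $B$, we get $\sigma_i(Bf)_i\ge2\rho$ for all $i$. Therefore
$$3\epsilon\ge f_{j_0}=\sum_i|(B^{-1})_{j_0i}|\,\sigma_i(Bf)_i\ge2\rho\,\chi(\nu).$$
The last assertion follows from (i), (ii) and (7). □

On the network in (ii), Theorem 1 provides a path correction of size $\epsilon$ that gains at least $\epsilon/4$. The restriction to arcs can thus cost a factor superexponential in $\nu$, even when only two paths carry traffic. We do not determine the optimal rate when only arcs may be corrected and the equilibrium may also be chosen.

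## 5 Computing Corrections

The proof of Theorem 1(i) yields a correction without solving an optimization problem.

### 5.1 Description of the Algorithm

The input is a weak equilibrium $\bar y$ of $(G,\bar c)$, a budget $\epsilon>0$ and a tolerance $\theta\in(0,1)$.

**Step 1** Compute $r(\bar y,\bar c)$. If it is positive, set $c=\bar c$ and $\epsilon'=\epsilon$, and go to Step 3.

**Step 2** Let $\omega_p$ be the index of $p$ in a numbering of the paths. Starting from $\delta=1$, halve $\delta$ until $r(\bar y,\bar c^\delta)>0$ and $\|\bar c^\delta-\bar c\|\le\theta\epsilon$. Set $c=\bar c^\delta$ and $\epsilon'=(1-\theta)\epsilon$.

**Step 3** Set $\tau=2r(\bar y,c)$ and $x_p=c_p(\bar y)$. For each OD pair, compute (3) with $V$ chosen as in the proof of Theorem 1(i).

**Step 4** Return $\hat c=c+\epsilon' u/\gamma(\bar y)$.

Step 2 terminates by Lemma 1. The output satisfies $\|\hat c-\bar c\|\le\epsilon$ and $r(\bar y,\hat c)\ge r(\bar y,\bar c)+\epsilon'/\gamma(\bar y)$. Step 3 needs $O(|V||P_w|)$ evaluations of $g$ for the pair $w$.

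### 5.2 Numerical Examples

In both examples there are three parallel arcs, all used. The norm is Euclidean and $\epsilon=\gamma=2\sqrt2$, so Theorem 1 guarantees a gain of $1$.

*Example 2* Let $\ell=3$, and let the costs at $\bar y$ be those in the second column below. The initial radius is $0.5$.

| Path | $\bar c_p(\bar y)$ | $u_p$ | $\hat c_p(\bar y)$ |
|---|---|---|---|
| 1 | $(10,13,14)$ | $(-2,\ 1.6,\ 0.8)$ | $(8,\ 14.6,\ 14.8)$ |
| 2 | $(11,10,10)$ | $(0.4,\ 0.4,\ -1.6)$ | $(11.4,\ 10.4,\ 8.4)$ |
| 3 | $(14,9,14)$ | $(1.6,\ -2,\ 0.8)$ | $(15.6,\ 7,\ 14.8)$ |

The corrected radius is $1.7$, attained by the couples $(1,2)$ and $(3,2)$.

*Example 3* Let $\ell=2$, and let all three costs equal $(10,10)$. The initial radius is zero. As $\theta\to0$, the output tends to $(8,12)$, $(10,10)$, $(12,8)$, with radius $1$.

No correction does better. If the corrected radius is $\rho>0$, sort the three vectors by their first component. Consecutive vectors then differ by at least $2\rho$ in each component, upward in the first and downward in the second. The two extreme vectors are therefore at distance at least $4\sqrt2\rho$. This distance is at most $2\epsilon$, so $\rho\le1$.
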